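\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HCM}{\mathrm{HCM}}
\newcommand{\GGC}{\mathrm{GGC}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A Kummer-zero threshold for HCM and GGC multipliers of noncentral chi-square variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar showed that a chi-square variable \(X\) with \(\mu>0\) degrees of freedom and noncentrality \(\lambda>0\) never has a hyperbolically completely monotone (HCM) density.  We determine how far this obstruction survives multiplication by an independent positive variable \(Y\).  Let \(\kappa\) be the first positive zero of
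\[
r\longmapsto{}_1F_1(\mu/2-r;\mu/2;\lambda/2).
\]
If \(\E Y^{-\kappa}<\infty\), then \(XY\) is not a generalized gamma convolution (GGC), and so is not HCM.  This bound is optimal: if \(\E Y^{-\kappa}=\infty\), then \(XY\) is HCM whenever \(Y\) is HCM, and GGC whenever \(Y\) is GGC.  In particular we obtain the exact HCM range of the noncentral \(K\)-distribution.  For central chi-square \(Y\) with \(\nu\) degrees of freedom, \(XY\) is HCM for every \(\lambda\) if and only if \(\nu\le\mu\), and infinitely divisible for every \(\lambda\) if and only if \(\nu\le\mu+4\).  We also show that, for any fixed degrees of freedom, the noncentral \(F\)-distribution is not infinitely divisible when \(\lambda\) is large.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Call \(f:(0,\infty)\to(0,\infty)\) hyperbolically completely monotone (HCM) when, for each \(u>0\), the expression \(f(uv)f(u/v)\) is a completely monotone function of \(w=v+v^{-1}\in(2,\infty)\).  We write \(Z\in\HCM\) if \(Z\) has such a density.  This is the smallest of the classes
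\begin{equation}
\HCM\subset\GGC\subset\SD\cap\BO,
\qquad
\SD\cup\BO\subset\ID .
\end{equation}
Here \(\GGC\) stands for generalized gamma convolutions, \(\SD\) and \(\ID\) for self-decomposable and infinitely divisible laws on \([0,\infty)\), and \(\BO\) for Bondesson's class of infinitely divisible laws with completely monotone L\'evy density \cite{Bondesson1992,SSV}.  Throughout, \(G_k\) is a gamma variable of shape \(k\) and rate \(1\), and random variables occurring together in a product or sum are independent.

For \(a,\theta>0\), let \(X_\theta\) have density
\begin{equation}
\label{eq:ncx}
\frac{e^{-\theta}}{\Gamma(a)}\,x^{a-1}e^{-x}\,{}_0F_1(;a;\theta x),
\qquad x>0.
\end{equation}
Then \(2X_\theta\) is noncentral chi-square with \(\mu=2a\) and \(\lambda=2\theta\).  It is infinitely divisible \cite{IsmailKelker1979}, and Baricz, Prabhu K, Singh and Vijesh \cite[Section~4.2]{Baricz2026} asked when it is HCM or GGC.  Salazar \cite{Salazar2026} proved that it is never HCM.  He derived an infinite sequence of necessary Laguerre-polynomial inequalities and used a Bessel zero to show that one of them fails.

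Both \(\HCM\) and \(\GGC\) are closed under independent products \cite{Bondesson1992,Bondesson2015}.  One can therefore measure the strength of this obstruction by asking which members \(Y\) of these classes are taken out of them by \(X_\theta\).  The classical choices are \(Y=G_k\) and \(Y=1/G_k\), which give the noncentral \(K\)- and \(F\)-distributions.  Their central versions are HCM; see \cite[Section~2.5]{Baricz2026} for the \(K\)-distribution.

The closure theorems, including Kloster's recent one on the real line \cite{Kloster2026}, do not apply here, since \(X_\theta\) lies outside the classes concerned.  The closest positive result is due to Behme and Bondesson \cite{BehmeBondesson2017} for integer \(k\), and to Sj\"odin \cite{Sjodin2018} for real \(k\): if \(V\) has a hyperbolically monotone density of order \(k\), then \(G_kV\in\GGC\).  Sj\"odin also allows \(G_k\) to be replaced by any GGC of total shape at most \(k\).  These conditions are only sufficient, and they do not yield an HCM density.  They also miss many of the products treated here (Remark~\ref{rem:BB}).

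We show that a single negative moment of \(Y\) decides the question, both for HCM and for GGC multipliers.  Its order \(\kappa\) is the first positive zero of an entire function which interpolates Salazar's sign sequence.  The result holds for every gamma density tilted by a nonconstant entire function of genus zero with only negative zeros.  We then go beyond \(\kappa\).  For GGC multipliers of finite total shape, we find exactly when \(X_\theta Y\) stays in \(\SD\), \(\BO\) or \(\ID\) for all \(\theta\).  Finally, we show that the noncentral \(F\)-distribution loses infinite divisibility for large \(\theta\), although its numerator is in \(\ID\) and the reciprocal of its denominator is HCM.

The negative half of the main theorem rests on the fact that the Mellin transform of a positive measure cannot reach a real zero before its first singularity.  The positive half is less expected, because finitely many signs turn out to imply the whole HCM chain.  It comes from a product formula with a nonnegative kernel for sums of Macdonald functions.

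\section{Main results}

Fix \(a>0\) and numbers \(\alpha_i\ge0\) with \(0<\sum_{i\ge1}\alpha_i<\infty\).  Put
\begin{equation}
\label{eq:FP}
F(x)=\prod_{i\ge1}(1+\alpha_ix)=\sum_{n\ge0}\sigma_nx^n,
\qquad
P(c)=\sum_{n\ge0}\sigma_n(c)_n,
\end{equation}
where \((c)_n=c(c+1)\cdots(c+n-1)\).  Let \(X\) have density
\begin{equation}
\label{eq:p}
p(x)=\frac{x^{a-1}e^{-x}F(x)}{\Gamma(a)P(a)},
\qquad x>0.
\end{equation}
All our classes are invariant under scaling, so no rate parameter is needed.

\begin{proposition}[The critical exponent]
\label{prop:kappa}
The function \(P\) is entire, \(p\) is a probability density, and
\begin{equation}
\label{eq:mellin}
\E X^{-r}=\frac{\Gamma(a-r)P(a-r)}{\Gamma(a)P(a)}
\qquad(r<a).
\end{equation}
The number
\begin{equation}
\kappa=\min\{r>0:\ P(a-r)=0\}
\end{equation}
exists and satisfies \(\kappa>a\).
\end{proposition}

\begin{proof}
For each \(\varepsilon>0\) we have \(F(x)\le C_\varepsilon e^{\varepsilon x}\) on \([0,\infty)\).  Taking \(x=n/\varepsilon\) gives \(n!\,\sigma_n\le C_\varepsilon(e\varepsilon)^n\).  Since \(|(c)_n|/n!\) grows at most polynomially, locally uniformly in \(c\), the series for \(P\) converges absolutely and locally uniformly.  Termwise integration gives the normalization and \eqref{eq:mellin}.

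Clearly \(P\ge1\) on \([0,\infty)\).  To find a negative zero we use Salazar's argument \cite{Salazar2026}.  Multiplying power series gives
\begin{equation}
\label{eq:generator}
\sum_{n\ge0}P(-n)\frac{t^n}{n!}=e^tF(-t).
\end{equation}
The right side has a positive zero, so \(P(-n)<0\) for some \(n\).
\end{proof}

\begin{theorem}[Sharp multiplier threshold]
\label{thm:main}
Let \(X\) have density \eqref{eq:p}, and let \(Y>0\) be independent of \(X\).
\begin{enumerate}
\item[(i)] If \(\E Y^{-\kappa}<\infty\), then \(XY\notin\GGC\).  If in addition \(\sum_i\alpha_i>1\), then \(XY\notin\SD\).
\item[(ii)] If \(Y\in\HCM\), then \(XY\in\HCM\) if and only if \(\E Y^{-\kappa}=\infty\).
\item[(iii)] If \(Y\in\GGC\), then \(XY\in\GGC\) if and only if \(\E Y^{-\kappa}=\infty\).
\end{enumerate}
\end{theorem}

Sections~\ref{sec:obstruction} and~\ref{sec:product} prepare the proof, which is completed in Section~\ref{sec:proof}.

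The density \eqref{eq:ncx} is of the form \eqref{eq:p}.  Indeed, if \(j_{a-1,i}\) are the positive zeros of \(J_{a-1}\), then \cite[Sections~15.25 and~15.41]{Watson}
\begin{equation}
{}_0F_1(;a;\theta x)=\prod_{i\ge1}\Bigl(1+\frac{4\theta x}{j_{a-1,i}^2}\Bigr).
\end{equation}
In this case \(\sum_i\alpha_i=\theta/a=\lambda/\mu\) and \(P(c)={}_1F_1(c;a;\theta)\).  We write \(\kappa(a,\theta)\) for the corresponding exponent.

\begin{corollary}[HCM range of the noncentral \(K\)-distribution]
\label{cor:K}
Let \(\mu,\nu,\lambda>0\), and let \(Z\) be the product of a noncentral chi-square variable with parameters \((\mu,\lambda)\) and an independent central chi-square variable with \(\nu\) degrees of freedom.  The following are equivalent:
\begin{enumerate}
\item[(a)] \(Z\in\HCM\);
\item[(b)] \(Z\in\GGC\);
\item[(c)] \(\nu\le2\kappa(\mu/2,\lambda/2)\);
\item[(d)] \(x\mapsto{}_1F_1\bigl((\mu-\nu)/2;\mu/2;x\bigr)\) has no zero in \((0,\lambda/2)\).
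\end{enumerate}
These conditions hold for every \(\lambda\) if \(\nu\le\mu\).  If \(\nu=\mu+2n\) with \(n\) a positive integer, they hold exactly when \(\lambda/2\) is at most the smallest zero of the Laguerre polynomial \(L_n^{(\mu/2-1)}\).
\end{corollary}

For example, the range is \(\lambda\le\mu\) when \(\nu=\mu+2\), and \(\lambda\le\mu+2-\sqrt{2\mu+4}\) when \(\nu=\mu+4\).

\begin{proof}
Put \(a=\mu/2\), \(\theta=\lambda/2\) and \(k=\nu/2\).  Since \(G_k\in\HCM\), and \(\E G_k^{-\kappa}=\infty\) exactly when \(k\le\kappa\), Theorem~\ref{thm:main} shows that (a), (b) and (c) are equivalent.

The function \(y_r(x)={}_1F_1(a-r;a;x)\) solves Kummer's equation
\[
(x^ae^{-x}y_r')'=(a-r)x^{a-1}e^{-x}y_r,
\]
so its positive zeros are simple.  Let \(r_0\in(0,\kappa]\) be the least \(r\ge0\) for which \(y_r\) vanishes somewhere in \([0,\theta]\).  By continuity \(y_{r_0}\ge0\) on this interval, so it can vanish only at \(\theta\).  Hence \(r_0=\kappa\), and (c) implies (d).  If (d) held with \(k>\kappa\), Green's identity would give
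\[
0\ge\theta^ae^{-\theta}y_\kappa'(\theta)y_k(\theta)
=(k-\kappa)\int_0^\theta x^{a-1}e^{-x}y_\kappa y_k\dd x>0 .
\]
Thus (d) implies (c).  The last assertions follow from \(\kappa>a\) and \(y_{a+n}=n!\,L_n^{(a-1)}/(a)_n\).
\end{proof}

The next theorem concerns the larger classes.  The total shape of a GGC is defined in Section~\ref{sec:obstruction}; for \(G_k\) it equals \(k\).

\begin{theorem}[Thresholds for the larger classes]
\label{thm:ID}
Let \(Y>0\) be a GGC of finite total shape \(k\), independent of \(X_\theta\).
\begin{enumerate}
\item[(i)] We have \(X_\theta Y\in\BO\) if \(k\le\kappa(a,\theta)+1\), and \(X_\theta Y\in\ID\) if \(k\le\kappa(a,\theta)+2\).
\item[(ii)] For all sufficiently large \(\theta\), we have \(X_\theta Y\notin\SD\) if \(k>a\), \(X_\theta Y\notin\BO\) if \(k>a+1\), and \(X_\theta Y\notin\ID\) if \(k>a+2\).
\end{enumerate}
Consequently,
\begin{equation}
\label{eq:three}
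\begin{aligned}
X_\theta Y\in\GGC\ \text{for all }\theta>0&\iff k\le a,\\
X_\theta Y\in\BO\ \text{for all }\theta>0&\iff k\le a+1,\\
X_\theta Y\in\ID\ \text{for all }\theta>0&\iff k\le a+2.
\end{aligned}
\end{equation}
In the first line \(\GGC\) may be replaced by \(\SD\), and also by \(\HCM\) if \(Y\in\HCM\).
\end{theorem}

\begin{theorem}[The noncentral \(F\)-distribution]
\label{thm:F}
Fix degrees of freedom \(\mu,\nu>0\).  The \(F\)-distribution with numerator noncentrality \(\lambda\) is not a GGC for any \(\lambda>0\), is not self-decomposable for \(\lambda>\mu\), and is not infinitely divisible for all sufficiently large \(\lambda\).
\end{theorem}

Theorems~\ref{thm:ID} and~\ref{thm:F} are proved in Section~\ref{sec:ID}.

\section{Generalized gamma convolutions and the moment obstruction}
\label{sec:obstruction}

For \(Z\ge0\), write \(\varphi_Z(s)=\E e^{-sZ}\) and \(\eta_Z(s)=-s\varphi_Z'(s)/\varphi_Z(s)\).

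\begin{definition}[GGC and total shape]
We say that \(Z\in\GGC\) if
\begin{equation}
\varphi_Z(s)=\exp\Bigl(-\delta s-\int_{(0,\infty)}\log(1+s/t)\,U(\mathrm dt)\Bigr)
\end{equation}
for some \(\delta\ge0\) and some positive measure \(U\).  The total shape \(\beta(Z)\) is the mass of \(U\) if \(\delta=0\), and is \(\infty\) otherwise.
\end{definition}

For a positive GGC, \(\eta_Z(s)\) increases to \(\beta(Z)\) as \(s\to\infty\).  In view of
\begin{equation}
\label{eq:negmom}
\Gamma(r)\,\E Z^{-r}=\int_0^\infty s^{r-1}\varphi_Z(s)\dd s
\qquad(r>0),
\end{equation}
this gives
\begin{equation}
\label{eq:shape}
\E Z^{-r}=\infty\iff\beta(Z)\le r .
\end{equation}
If \(\beta(Z)\le k<\infty\), we can substitute \(x=1/t\) and add an atom at \(0\) to write
\begin{equation}
\label{eq:rho}
\varphi_Z(s)=\exp\Bigl(-\int_{[0,\infty)}\log(1+sx)\,\rho(\mathrm dx)\Bigr),
\qquad
\rho([0,\infty))=k .
\end{equation}

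We use the following published facts.
\begin{enumerate}
\item[(B1)] HCM functions are preserved by multiplication by real powers of the variable and by finite positive pointwise limits.  Moreover, \(Z\in\GGC\) if and only if \(\varphi_Z\) is HCM \cite[Chapter~5 and Theorem~6.1.1]{Bondesson1992}.
\item[(B2)] If \(\varphi_Z\) extends to a zero-free analytic function on \(\mathbb C\setminus(-\infty,0]\) with \(\im(\varphi_Z'/\varphi_Z)\ge0\) in the upper half-plane, then \(Z\in\GGC\) \cite[Theorem~3.1.2]{Bondesson1992}.
\item[(B3)] \(\GGC\) is closed under weak limits and under independent products \cite[Theorem~1]{Bondesson2015}.
\item[(B4)] If \(Z\in\GGC\) and \(0<\beta(Z)=k<\infty\), then \(Z\eqd G_kD\) for some \(D>0\) \cite[Section~1.4]{JRY}.
\item[(B5)] Every HCM function has the form \(Cy^bh_1(y)h_2(1/y)\), where \(b\in\mathbb R\) and
\[
h_j(y)=\exp\Bigl(-\delta_jy+\int_0^\infty\log\frac{1+t}{y+t}\,U_j(\mathrm dt)\Bigr),
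\]
with \(\delta_j\ge0\) and positive measures \(U_j\) integrating \((1+t)^{-1}\) \cite[Chapter~5]{Bondesson1992}.
\end{enumerate}
We also recall that if \(Z\in\SD\), then \(\varphi_Z(qs)/\varphi_Z(s)\) is a Laplace transform for every \(q>1\).  This ratio is therefore nonincreasing, and so \(\eta_Z\) is nondecreasing.

\begin{lemma}[No zero before the first singularity]
\label{lem:landau}
Let \(m\) be a nonzero positive measure on \((0,\infty)\).  Suppose that \(\int x^r\,m(\mathrm dx)=M(r)\) for \(0<r<a\), where \(M\) is analytic in the strip \(0<\re r<\kappa\).  Then \(\liminf_{r\uparrow\kappa}M(r)>0\).
\end{lemma}

\begin{proof}
By Landau's theorem, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point \cite[Chapter~II, Theorem~5b]{Widder}.  Apply this to the part of \(m\) on \([1,\infty)\), in the variable \(\log x\).  It follows that the identity persists for \(0<r<\kappa\).  Fatou's lemma finishes the proof.
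\end{proof}

\begin{proposition}[Moment obstruction]
\label{prop:obstruction}
Assertion (i) of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Assume \(\E Y^{-\kappa}<\infty\), and put \(Z=XY\).  The function \(\E Y^{-r}\) is analytic and bounded in \(0<\re r<\kappa\).  Since \(a<\kappa\), for \(r>0\) we have \(\E Z^{-r}<\infty\) if and only if \(r<a\).

Suppose that \(Z\in\GGC\).  Then \(\beta(Z)=a\) by \eqref{eq:shape}, and \(Z\eqd G_aD\) by (B4).  Cancelling the gamma factor in \eqref{eq:mellin} gives
\[
\E D^{-r}=\frac{P(a-r)}{P(a)}\,\E Y^{-r}
\qquad(0<r<a).
\]
The right side is analytic in the strip and tends to \(0\) as \(r\uparrow\kappa\).  This contradicts Lemma~\ref{lem:landau}.

Now let \(\sum_i\alpha_i>1\).  Then \(P(-1)=1-\sum_i\alpha_i<0\), so \(\kappa<a+1\).  Suppose that \(Z\in\SD\).  Since \(\eta_Z\) is nondecreasing and \(\E Z^{-a}=\infty\), formula \eqref{eq:negmom} forces \(\eta_Z\le a\).  Hence
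\[
m(\mathrm ds)=\bigl(a\varphi_Z(s)+s\varphi_Z'(s)\bigr)\frac{\mathrm ds}{s}
\]
is a positive measure.  It is nonzero because \(\varphi_Z\) is not a multiple of \(s^{-a}\).  For \(0<r<a\),
\[
\int s^r\,m(\mathrm ds)=(a-r)\Gamma(r)\,\E Z^{-r}
=\frac{\Gamma(r)\Gamma(a+1-r)P(a-r)}{\Gamma(a)P(a)}\,\E Y^{-r}.
\]
As \(\kappa<a+1\), this again contradicts Lemma~\ref{lem:landau}.
\end{proof}

\section{The positive product formula}
\label{sec:product}

For real \(c\), define
\begin{equation}
\label{eq:T}
T_c(z)=\int_0^\infty x^{c-1}e^{-x-z/x}F(x)\dd x,
\qquad z>0.
\end{equation}
The density of \(G_kX\) is a constant multiple of \(z^{k-1}T_{a-k}(z)\).

For a finite set \(I\) of indices, put \(\alpha_I=\prod_{i\in I}\alpha_i\).  Let \(P_I\) be defined as in \eqref{eq:FP}, with the product restricted to \(I\).  Equivalently,
\begin{equation}
\label{eq:PI}
P_I(c)=\Bigl[\prod_{i\in I}(1-\alpha_i\partial_\tau)\,\tau^{-c}\Bigr]_{\tau=1}.
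\end{equation}

\begin{lemma}[Subproducts inherit the signs]
\label{lem:signs}
Suppose that
\begin{equation}
\label{eq:signs}
P(c+j)\ge0\qquad(j=0,1,2,\dots).
\end{equation}
Then \(P_I(c+j)\ge0\) for every finite \(I\) and every integer \(j\ge0\).
\end{lemma}

\begin{proof}
Write \(d=c+j\).  If \(d\ge0\), all terms of \(P_I(d)\) are nonnegative.  We continue by downward induction on \(j\).  Let \(d<0\), and assume that \(P_I(d+1)\ge0\) for all finite \(I\).  For \(i\notin I\), \eqref{eq:PI} gives
\[
P_{I\cup\{i\}}(d)=P_I(d)+\alpha_i\,d\,P_I(d+1)\le P_I(d).
\]
Therefore \(P_I(d)\ge P_{\{1,\dots,N\}}(d)\) for all large \(N\).  By dominated convergence in \eqref{eq:FP}, the right side tends to \(P(d)\ge0\).
\end{proof}

The next formula is obtained by a hyperbolic substitution of the kind used throughout \cite{Bondesson1992}.  We keep a free parameter \(\tau\) in the substitution, so that \eqref{eq:PI} can be applied.

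\begin{lemma}[Product formula]
\label{lem:product}
Let \(T_{c,N}\) be given by \eqref{eq:T} with \(F\) replaced by \(\prod_{i\le N}(1+\alpha_ix)\).  For \(c\in\mathbb R\) and \(z_1,z_2>0\),
\begin{multline}
\label{eq:product}
T_{c,N}(z_1)T_{c,N}(z_2)\\
=\int_0^\infty\!\!\int_0^\infty K_N(t,\xi)\,t^{c}
\exp\Bigl(-\xi-\frac{(t+z_1)(t+z_2)}{t\xi}\Bigr)\frac{\mathrm dt\dd\xi}{t\xi},
\end{multline}
where
\begin{equation}
K_N(t,\xi)=\sum_{I\sqcup J\sqcup L=\{1,\dots,N\}}
\alpha_J\,\alpha_L^2\,\xi^{|J|}\,t^{|L|}\,P_I(c+|L|).
\end{equation}
\end{lemma}

\begin{proof}
For \(\tau>0\), substitute \(t=\tau xy\) and \(\xi=x(t+z_2)/t\).  This is a bijection of \((0,\infty)^2\) which takes \(\mathrm dx\dd y/(xy)\) to \(\mathrm dt\dd\xi/(t\xi)\), and
\[
\tau x+\frac{z_2}{y}=\tau\xi,
\qquad
\tau y+\frac{z_1}{x}=\frac{(t+z_1)(t+z_2)}{t\xi}.
\]
Hence, for every real \(d\),
\begin{multline}
\label{eq:base}
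\iint(xy)^de^{-\tau(x+y)-z_1/x-z_2/y}\,\frac{\mathrm dx\dd y}{xy}\\
=\iint\tau^{-d}e^{-\tau\xi}\,t^d
\exp\Bigl(-\frac{(t+z_1)(t+z_2)}{t\xi}\Bigr)\frac{\mathrm dt\dd\xi}{t\xi}.
\end{multline}
Apart from the factor \(\tau^{-d}\), both sides are Laplace transforms in \(\tau\) of positive measures, finite for all \(\tau>0\).  They may therefore be differentiated under the integral sign.

Since \((1+\alpha_ix)(1+\alpha_iy)=1+\alpha_i(x+y)+\alpha_i^2xy\), we have
\[
\prod_{i\le N}(1+\alpha_ix)(1+\alpha_iy)
=\sum_{L}\alpha_L^2(xy)^{|L|}\prod_{i\in L'}\bigl(1+\alpha_i(x+y)\bigr),
\]
where \(L\) runs over the subsets of \(\{1,\dots,N\}\) and \(L'\) is its complement.  For each \(L\), take \(d=c+|L|\) in \eqref{eq:base}, apply \(\alpha_L^2\prod_{i\in L'}(1-\alpha_i\partial_\tau)\), and set \(\tau=1\).  The left sides add up to \(T_{c,N}(z_1)T_{c,N}(z_2)\).  On the right,
\[
\prod_{i\in L'}(1-\alpha_i\partial_\tau)\bigl[\tau^{-d}e^{-\tau\xi}\bigr]
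=e^{-\tau\xi}\prod_{i\in L'}\bigl(\alpha_i\xi+1-\alpha_i\partial_\tau\bigr)\tau^{-d}.
\]
At \(\tau=1\) this equals \(e^{-\xi}\sum_{I\sqcup J=L'}\alpha_J\xi^{|J|}P_I(d)\).  Summing over \(L\) gives \eqref{eq:product}.
\end{proof}

\begin{proposition}[Finitely many signs imply HCM]
\label{prop:T}
If \eqref{eq:signs} holds, then \(z\mapsto T_c(z+\varepsilon)\) is HCM for every \(\varepsilon\ge0\).
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:signs}, \(K_N\ge0\).  For \(z_1=uv+\varepsilon\) and \(z_2=u/v+\varepsilon\),
\[
(t+z_1)(t+z_2)=(t+\varepsilon)^2+u^2+(t+\varepsilon)uw .
\]
So \eqref{eq:product} is a positive mixture of decreasing exponentials in \(w\), and \(T_{c,N}(\,\cdot+\varepsilon)\) is HCM.  Since \(T_{c,N}\uparrow T_c<\infty\), the claim follows from (B1).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

To pass from gamma multipliers to GGC multipliers we need a transfer principle, for which we claim no novelty.  For bounded mixing variables it is a restatement of the convolution theorem of Ruscheweyh and Salinas for universally prestarlike functions \cite{RuscheweyhSalinas2009}, which Mergny \cite{Mergny2026} has applied to Markov--Krein transforms.  Our variables are unbounded, so we derive the form we need from the classical theorem on the unit disc.

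Fix \(k>0\).  Let \(\mathcal S_k\) consist of the analytic functions \(g(\zeta)=\zeta+\cdots\) on the unit disc such that \(g(\zeta)/\zeta\) has no zeros and \(\re(\zeta g'/g)>1-k/2\).  Write \(*\) for the Hadamard product.  The classical theorem is the following \cite[Theorems~2.1 and~2.4]{Ruscheweyh1982}.
\begin{enumerate}
\item[(R)] Let \(f(\zeta)=\zeta+\cdots\) be analytic on the disc with \(f*[\zeta(1-\zeta)^{-k}]\in\mathcal S_k\), and let \(g\in\mathcal S_k\).  Then \(f*g\in\mathcal S_k\).  For every \(H\) analytic on the disc, \((f*(gH))/(f*g)\) takes its values in the closed convex hull of the range of \(H\).
\end{enumerate}
If \(m\) is a positive measure of mass \(k\) on the closed disc, then
\begin{equation}
\label{eq:star}
\zeta\exp\Bigl(-\int\log(1-\zeta\omega)\,m(\mathrm d\omega)\Bigr)\in\mathcal S_k,
\end{equation}
because \(\re(z/(1-z))>-1/2\) for \(|z|<1\).

\begin{lemma}[Transfer principle]
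\label{lem:transfer}
Let \(V>0\) satisfy \(G_kV\in\GGC\).  Then \(VY\in\GGC\) for every independent \(Y\in\GGC\) with \(\beta(Y)\le k\).
\end{lemma}

\begin{proof}
By \eqref{eq:rho} and weak approximation, we may assume that \(Y\) is a finite sum \(\sum_jt_jG_{k_j}\) with \(t_j>0\) and \(\sum_jk_j=k\).  By \eqref{eq:shape}, \(\beta(G_kV)\le k\).  Thus \(\Phi(s)=\E(1+sV)^{-k}\) has the form \eqref{eq:rho}, with some measure \(\rho\), on \(\mathbb C\setminus(-\infty,0]\).

Put
\[
C(\zeta)=\mathrm i\,\frac{1+\zeta}{1-\zeta},
\qquad
\omega(x)=\frac{1-\mathrm ix}{1+\mathrm ix}.
\]
Then \(C\) maps the disc onto the upper half-plane, \(|\omega(x)|=1\), and \(C(\omega(x))=1/x\) for \(x>0\).  Moreover
\begin{equation}
\label{eq:cayley}
1+C(\zeta)x=(1+\mathrm ix)\,\frac{1-\zeta\omega(x)}{1-\zeta}
\qquad(x\ge0,\ |\zeta|<1).
\end{equation}
The corresponding identity between principal logarithms holds at \(\zeta=0\), and hence throughout the disc.  Define
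\[
f(\zeta)=\frac1{\Phi(\mathrm i)}\,
\E\Bigl[(1+\mathrm iV)^{-k}\frac{\zeta}{1-\zeta\omega(V)}\Bigr].
\]
For analytic \(Q\) we then have
\begin{equation}
\label{eq:had}
(f*[\zeta Q])(\zeta)=\frac{\zeta}{\Phi(\mathrm i)}\,
\E\bigl[(1+\mathrm iV)^{-k}Q(\zeta\omega(V))\bigr].
\end{equation}
By \eqref{eq:cayley},
\[
f*[\zeta(1-\zeta)^{-k}]
=\frac{\zeta\,\Phi(C(\zeta))}{(1-\zeta)^{k}\,\Phi(\mathrm i)}
=\zeta\exp\Bigl(-\int\log(1-\zeta\omega(x))\,\rho(\mathrm dx)\Bigr).
\]
This belongs to \(\mathcal S_k\) by \eqref{eq:star}, so (R) applies to \(f\).

Fix \(s\) with \(\im s>0\), write \(st_j=C(\zeta_j)\), and put
\[
g(\zeta)=\zeta\prod_j(1-\zeta_j\zeta)^{-k_j},
\qquad
H(\zeta)=-\sum_j\frac{k_jt_j}{C(\zeta)+st_j}.
\]
Both functions are analytic in a disc of radius greater than \(1\), and hence so are \(f*g\) and \(f*(gH)\).  Also \(g\in\mathcal S_k\), and \(\im H>0\) in the unit disc.  The function \(\varphi_{VY}(s)=\E\prod_j(1+st_jV)^{-k_j}\) is analytic on the slit plane, and \eqref{eq:cayley} and \eqref{eq:had} give
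\[
\varphi_{VY}(s)=A\,(f*g)(1),
\qquad
\varphi_{VY}'(s)=A\,(f*(gH))(1),
\]
where \(A=\Phi(\mathrm i)\prod_j(1-\zeta_j)^{k_j}\ne0\).

Choose \(r\) with \(\max_j|\zeta_j|<r<1\).  Then \(g_r(\zeta)=rg(\zeta/r)\) lies in \(\mathcal S_k\) by \eqref{eq:star}, so \(r(f*g)(1)=(f*g_r)(r)\ne0\).  Thus \(\varphi_{VY}(s)\ne0\).  Letting \(\zeta\uparrow1\) in the last part of (R) gives \(\im(\varphi_{VY}'(s)/\varphi_{VY}(s))\ge0\).  By conjugation and positivity on \((0,\infty)\), \(\varphi_{VY}\) is zero-free on the whole slit plane, and (B2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:obstruction} gives (i), and with it the necessity in (ii) and (iii).  Assume from now on that \(\E Y^{-\kappa}=\infty\), and put \(c=a-\kappa\).  Then \(P\ge0\) on \([c,\infty)\), so \eqref{eq:signs} holds.

Let \(Y\in\HCM\), and write its density as \(y^{\kappa-1}h(y)\).  Then \(h\) is HCM and \(\int_0^1h(y)y^{-1}\dd y=\infty\).  By (B5), the function \(R(y)=-yh'(y)/h(y)\) has the form
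\[
R(y)=-b+\delta_1y-\frac{\delta_2}{y}
+\int\frac{y}{y+t}\,U_1(\mathrm dt)-\int\frac{U_2(\mathrm dt)}{1+ty}.
\]
It is therefore nondecreasing on \((0,\infty)\), and it extends analytically to the slit plane with \(\im R\ge0\) in the upper half-plane.  If \(R\) took a negative value on \((0,\infty)\), then \(h(y)=O(y^{\gamma})\) as \(y\downarrow0\) for some \(\gamma>0\), contrary to the divergence of the integral.  So \(R\ge0\), and \(R\) is a complete Bernstein function \cite[Theorem~6.2]{SSV}.  This means that
\[
-\frac{h'(y)}{h(y)}=\delta+\int_{[0,\infty)}\frac{U(\mathrm dt)}{y+t}
\]
with \(\delta\ge0\) and \(U\ge0\).  Integrating, we see that \(h\) is nonincreasing and that, for each \(\varepsilon>0\), the function \(h(\,\cdot+\varepsilon)/h(\varepsilon)\) is the Laplace transform of some \(V_\varepsilon\in\GGC\).

Let \(1/W_\varepsilon\) have density \(x^{c-1}e^{-x-\varepsilon/x}F(x)/T_c(\varepsilon)\).  The Laplace transform of \(W_\varepsilon\) is \(T_c(\,\cdot+\varepsilon)/T_c(\varepsilon)\), so \(W_\varepsilon\in\GGC\) by Proposition~\ref{prop:T} and (B1).  By (B3), \(V_\varepsilon W_\varepsilon\in\GGC\).  Its Laplace transform is a constant multiple of
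\[
q_\varepsilon(z)=\int_0^\infty x^{c-1}e^{-x-\varepsilon/x}F(x)\,h(z/x+\varepsilon)\dd x,
\]
and so \(q_\varepsilon\) is HCM.  As \(\varepsilon\downarrow0\), \(q_\varepsilon\) increases to \(q_0\), and \(z^{\kappa-1}q_0(z)/(\Gamma(a)P(a))\) is the density of \(XY\).  The function \(q_0\) is nonincreasing and finite almost everywhere, hence finite on \((0,\infty)\).  By (B1), \(XY\in\HCM\).  This proves (ii).

In particular \(G_\kappa X\in\HCM\subset\GGC\).  If \(Y\in\GGC\), then \(\beta(Y)\le\kappa\) by \eqref{eq:shape}, and Lemma~\ref{lem:transfer} with \(V=X\) and \(k=\kappa\) proves (iii).
\end{proof}

\begin{remark}[The Bell signs are exact criteria]
For \eqref{eq:ncx}, formula \eqref{eq:generator} identifies \(P(-j)\) with the \(j\)-th signed Bell polynomial of \cite{Salazar2026}, at rate \(1\).  Proposition~\ref{prop:T} and Theorem~\ref{thm:main}(i) give
\[
G_{a+n}X\in\HCM
\iff
P(-1),\dots,P(-n)\ge0 .
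\]
Thus every initial segment of Salazar's necessary conditions is necessary and sufficient for the HCM property of one gamma multiple of \(X\).
\end{remark}

\begin{remark}[Comparison with hyperbolically monotone mixing]
\label{rem:BB}
Behme and Bondesson \cite[Section~5]{BehmeBondesson2017} ask for the class of all \(V\) with \(G_kV\in\GGC\).  They note that it contains the products \(V_1V_2\), where \(V_1\) is hyperbolically monotone of order \(k\) and \(V_2\in\GGC\).  If \(1\le k\le a<\theta\), then \(X_\theta\) lies in this class but is not such a product.  Indeed, \(\log V_1\) has a log-concave density \cite[Proposition~2]{BehmeBondesson2017}, and \(t\mapsto\varphi_{V_2}(e^t)\) is log-concave.  Convolution preserves log-concavity, so \(\eta_{V_1V_2}\) is nondecreasing.  On the other hand,
\[
\eta_{X_\theta}(s)=\frac{as}{1+s}+\frac{\theta s}{(1+s)^2}
\]
exceeds its limit \(a\) for large \(s\).
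\end{remark}

\section{Proofs of Theorems~\ref{thm:ID} and~\ref{thm:F}}
\label{sec:ID}

The classes \(\ID\) and \(\BO\) are closed under convolution, scaling, weak limits and tilting by \(e^{-\varepsilon x}\).  Laplace transforms of laws in \(\ID\) have no zeros in \(\re s>0\), and those of laws in \(\BO\) extend analytically and without zeros to the slit plane.  For every random variable \(A\ge0\) we have \(G_1A\in\BO\).  These facts are in \cite[Chapters~5 and~9]{SSV}.  We also use Kristiansen's theorem that \(G_2A\in\ID\) for every \(A\ge0\) \cite{Kristiansen1994}.

\begin{lemma}[Raising the shape]
\label{lem:raise}
If \(V>0\) and \(G_lV\in\GGC\), then \(G_{l+1}V\in\BO\) and \(G_{l+2}V\in\ID\).
\end{lemma}

\begin{proof}
By \eqref{eq:shape} and \eqref{eq:rho}, there is a random variable \(A_1\ge0\) such that
\[
S(z):=\E(z+V)^{-l}=\exp\bigl(-l\,\E\log(z+A_1)\bigr)
\qquad(z>0).
\]
Let \(A_1'\) be an independent copy of \(A_1\).  Differentiating twice gives
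\begin{align*}
\E(z+V)^{-l-1}&=S(z)\,\E\frac1{z+A_1},\\
\E(z+V)^{-l-2}&=\frac{S(z)}{l+1}\,
\E\Bigl[\frac1{(z+A_1)^2}+\frac{l}{(z+A_1)(z+A_1')}\Bigr].
\end{align*}
Since
\[
\frac1{(z+x)(z+y)}=\int_0^1\frac{\mathrm du}{(z+ux+(1-u)y)^2},
\]
the second expression equals \(S(z)\,\E(z+A_2)^{-2}\) for some random variable \(A_2\ge0\).  Setting \(z=1/s\), we obtain \(G_{l+n}V\eqd G_lV+G_nA_n\) for \(n=1,2\).  The facts above finish the proof.
\end{proof}

\begin{lemma}[A two-power limit]
\label{lem:limit}
Let \(Y\in\GGC\) have total shape \(k\in(a,\infty)\), and put \(\varphi_\theta=\varphi_{X_\theta Y}\).  There are numbers \(s_\theta>0\) such that
\begin{equation}
\lim_{\theta\to\infty}\frac{\varphi_\theta(s_\theta s)}{\varphi_\theta(s_\theta)}
=\Psi(s):=\frac{s^{-a}+s^{-k}}2
\qquad(s>0).
\end{equation}
\end{lemma}

\begin{proof}
Because \(\eta_Y\uparrow k\), the function \(x^k\varphi_Y(x)\) is nondecreasing.  For the same reason, as \(x\to\infty\),
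\begin{equation}
\label{eq:RV}
\varphi_Y(sx)/\varphi_Y(x)\to s^{-k},
\qquad
\varphi_Y(x)=o(x^{-a}).
\end{equation}
Write \(\varphi_\theta=A_\theta+B_\theta\), where
\begin{align*}
A_\theta(s)&=\E\bigl[\varphi_Y(sX_\theta);\,X_\theta\le\theta^{-2}\bigr],\\
B_\theta(s)&=\E\bigl[\varphi_Y(sX_\theta);\,X_\theta>\theta^{-2}\bigr].
\end{align*}
On \((0,\theta^{-2}]\) we have \(e^{-x}{}_0F_1(;a;\theta x)=1+O(1/\theta)\) uniformly.  Hence, uniformly in \(s>0\),
\begin{equation}
\label{eq:A}
A_\theta(s)=\bigl(1+O(1/\theta)\bigr)\frac{e^{-\theta}s^{-a}}{\Gamma(a)}
\int_0^{s/\theta^2}x^{a-1}\varphi_Y(x)\dd x .
\end{equation}
The integral over \((0,\infty)\) is finite, since \(k>a\).

At \(s=\theta^3\), \eqref{eq:A} gives \(A_\theta(s)=O(e^{-\theta})\).  Since \(X_\theta/\theta\to1\) in probability, for large \(\theta\) we have
\[
B_\theta(\theta^3)\ge\tfrac12\varphi_Y(2\theta^4)\ge\tfrac12\varphi_Y(1)(2\theta^4)^{-k}>A_\theta(\theta^3).
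\]
For fixed large \(\theta\) and \(s\to\infty\), however, \(B_\theta(s)\le\varphi_Y(s/\theta^2)=o(A_\theta(s))\).  By continuity, there is \(s_\theta>\theta^3\) with \(A_\theta(s_\theta)=B_\theta(s_\theta)\).

Now \(s_\theta/\theta^2\to\infty\), so \eqref{eq:A} gives \(A_\theta(s_\theta s)/A_\theta(s_\theta)\to s^{-a}\).  On the event defining \(B_\theta\) we have \(s_\theta X_\theta>\theta\), so \eqref{eq:RV} gives \(B_\theta(s_\theta s)/B_\theta(s_\theta)\to s^{-k}\).  Averaging the two limits proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ID}]
(i) Write \(Y\eqd G_kD\) by (B4).  Let \(n\in\{1,2\}\), and suppose that \(k\le\kappa+n\).  If \(k\le n\), then \(G_k\) is distributed as \(G_n\) times a beta variable, or times \(1\) if \(k=n\).  So \(X_\theta Y\) has the form \(G_nA\), and we are done.  Otherwise put \(l=k-n\in(0,\kappa]\).  Lemma~\ref{lem:transfer} with \(V=D\) gives \(G_lD\in\GGC\).  Since \(\E(G_lD)^{-\kappa}=\infty\), Theorem~\ref{thm:main}(iii) gives \(G_lDX_\theta\in\GGC\).  Apply Lemma~\ref{lem:raise} with \(V=DX_\theta\).

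(ii) Let \(k>a\).  If \(X_\theta Y\in\SD\) along a sequence \(\theta\to\infty\), then \(\Psi(2s)/\Psi(s)\) is nonincreasing by Lemma~\ref{lem:limit}.  This is impossible, because its limits at \(0\) and \(\infty\) are \(2^{-k}\) and \(2^{-a}\).

Suppose next that \(X_\theta Y\) lies in \(\BO\), or in \(\ID\), along such a sequence.  By scaling, tilting and Lemma~\ref{lem:limit}, for every \(\varepsilon>0\) the function \(\Psi(\,\cdot+\varepsilon)/\Psi(\varepsilon)\) is the Laplace transform of a law in the same class.  If \(k-a>1\), then \(\Psi\) vanishes at the point
\[
s_0=e^{\mathrm i\pi/(k-a)}
\]
of the upper half-plane, which excludes \(\BO\).  If \(k-a>2\), then \(\re s_0>0\), and taking \(\varepsilon<\re s_0\) excludes \(\ID\).

The equivalences \eqref{eq:three} and their variants follow from (i), (ii), Theorem~\ref{thm:main} and \(\kappa(a,\theta)>a\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
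Up to scale, the variable is \(Z_\theta=X_\theta/G_k\), with \(a=\mu/2\), \(k=\nu/2\) and \(\theta=\lambda/2\).  All negative moments of \(1/G_k\) are finite, so the first two assertions follow from Theorem~\ref{thm:main}(i).

We have \(\varphi_{X_\theta}(s)=(1+s)^{-a}e^{-\theta s/(1+s)}\).  Conditioning on \(G_k=\theta u\) gives
\[
\varphi_{Z_\theta}(\theta s)=\frac{\theta^k}{\Gamma(k)}\int_0^\infty
u^{k-1}\Bigl(1+\frac su\Bigr)^{-a}
\exp\Bigl(-\theta\Bigl[u+\frac{s}{u+s}\Bigr]\Bigr)\dd u .
\]
By Laplace's principle, for every \(s>0\),
\begin{equation}
\label{eq:LD}
\lim_{\theta\to\infty}-\frac1\theta\log\varphi_{Z_\theta}(\theta s)
=\inf_{u>0}\Bigl[u+\frac s{u+s}\Bigr]
=\begin{cases}2\sqrt s-s,&s\le1,\\ 1,&s\ge1.\end{cases}
\end{equation}
If \(Z_\theta\in\ID\) along a sequence \(\theta\to\infty\), then \eqref{eq:LD} is a pointwise limit of Bernstein functions.  It is then itself a Bernstein function, and so is real analytic on \((0,\infty)\) \cite[Chapter~3]{SSV}.  But it is not analytic at \(s=1\).
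\end{proof}

\section{Final remarks}

The Bessel-zero obstruction of \cite{Salazar2026} extends to every multiplier with a finite negative moment of order \(\kappa\), and among HCM and GGC multipliers it extends no further.  The choice \(Y=1\) shows that no \(X_\theta\) with \(\theta>0\) is a GGC.  That case, left undecided in \cite{Salazar2026}, can also be read directly from the L\'evy density \((a/x+\theta)e^{-x}\).

Our results on \(\BO\) and \(\ID\) are sharp only as statements about all \(\theta\) simultaneously, and only for multipliers of finite total shape.  We have not determined the exact \(\BO\) or \(\ID\) range of \(G_kX_\theta\) for a given \(\theta\).  Theorem~\ref{thm:F} gives no explicit bound on the noncentrality beyond which infinite divisibility fails, and it leaves open whether the \(F\)-distribution is infinitely divisible for small \(\lambda>0\).

\end{document}
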